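\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wb}{\overline{w}}
\newcommand{\err}{\mathcal{E}}

\title{Logistic Regression: Exponential and Polynomial\\ Bounds for Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression is commonly fitted by Newton's method, with the step halved until the loss decreases enough. The known guarantees for this procedure are exponential in the norm of the predictors, and we ask whether it can really take exponential time. We show that it can. There are samples in $n$ dimensions, of polynomial bit size and with a polynomially bounded initial level set, on which Newton's method with backtracking, started at the origin, still has excess loss $1/10$ after $2^{n/4}$ iterations. Gradient descent needs only polynomially many. The iterates can even simulate any polynomial-space computation, so predicting them is PSPACE-hard. We then show that the failure can be repaired through the step size alone. A parameter-free line search that lets the loss increase slightly comes within $\eps$ of every predictor of norm $D$ in $O(mD\log(1/\eps))$ Newton iterations, on any sample of size $m$.
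\end{abstract}

\section{Introduction}

The standard way to fit a logistic model is Newton's method, known in this context as iteratively reweighted least squares \citep{NW72}. Its appeal is that it needs no tuning, ignores the scaling of the features, and converges quadratically near the optimum. Since a full step may increase the loss, textbooks and software shorten the step by a fixed factor until it is acceptable \citep{Armijo66,BV04,Marschner11}. This safeguard is called backtracking, or step-halving.

Access to such second-order methods is a traditional argument for preferring the logistic loss to the hinge loss. \citet{HKL14} challenged this argument. They exhibited a distribution whose expected logistic loss is almost linear around its optimum, deduced that fast statistical rates require factors exponential in the norm of the predictors, and suggested that second-order methods may perform poorly on logistic regression. Their bounds concern the number of samples. They apply to all proper learners alike, and improper learners escape them \citep{Foster18}. They therefore leave open whether flat regions slow down Newton's method itself.

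The same exponential factor does appear in its analysis. Take $m$ instances in the unit ball of $\reals^n$, and suppose that the initial level set of the loss has radius $D$. The Hessian varies on this set by a factor of $e^{O(D)}$ \citep{Bach10}, and Newton's method with shortened steps reaches accuracy $\eps$ in $e^{O(D)}\log(1/\eps)$ iterations \citep{KSJ18}. Gradient descent needs only $O(D^2/\eps)$. This leads to the question: {\bf does Newton's method fit a logistic regression in polynomially many iterations?}

Much recent work obtains polynomial bounds by changing the Newton direction. Trust regions \citep{CMTV17,KSJ18} and gradient regularization \citep{Doikov23} give $O(D\log(1/\eps))$ iterations, and acceleration improves $D$ to $D^{2/3}$, up to logarithms \citep{Carmon20}. For the unmodified direction, step sizes and convergence have been studied by \citet{STD19} and \citet{SS24}. On the negative side, \citet{Mascarenhas07} and \citet{JT16} designed special functions on which Newton's method with a line search fails. \citet{KSJ18} asked whether a line search can match trust regions, and argued that it cannot, using an example in which a single step makes negligible progress. None of these examples bounds from below the number of iterations on a logistic regression problem.

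In this paper we answer the question negatively for backtracking. We construct samples for which $m$, $D$ and the number of bits are polynomial in $n$, and on which the method has constant excess loss for $2^{n/4}$ iterations. The samples have no weights or offsets, and the method starts at the origin. This is an analogue, for Newton's method, of the exponential examples for the simplex method \citep{KM72} and for $k$-means \citep{Vattani11}. The construction stacks copies of a wedge like that of \citet{HKL14}, so that escaping one flat region creates several new ones.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
Method & Previous & This paper\\ \hline\hline
Newton, backtracking & $\le e^{O(D)}\log\frac1\eps$ & $\ge 2^{n/4}$ with $m,D\le\poly(n)$ [Thm.~\ref{thm:lower}]\\ \hline
Newton, best step rule & $\le e^{O(D)}\log\frac1\eps$ & $O(mD\log\frac1\eps)$ [Thm.~\ref{thm:upper}]\\ \hline
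Trust region & $O(D\log\frac1\eps)$ & \\ \hline
\end{tabular}
\caption{Iterations needed for excess loss $\eps$. The lower bound holds for every $\eps<1/10$. For the previous bounds see \citet{KSJ18}.}
\end{table}

We also show that the stalled iterates can carry out an arbitrary polynomial-space computation. Hence it is PSPACE-hard to find the label that a given iterate assigns to a test point. Results of this kind, proved as ours is by iterating a Boolean circuit, are known for the simplex method \citep{APR14,FS15} and for online gradient descent \citep{CRW19}.

Finally, we prove that the Newton direction itself is compatible with a polynomial bound. We give a line search with which Newton's method converges in $O(mD\log(1/\eps))$ iterations, where $D$ need only bound the norm of the comparator. This is slower than a trust region by a factor of $m$, but it has the same linear dependence on $D$, despite the one-step example of \citet{KSJ18}. The search deliberately violates the usual decrease condition by a small amount. Tolerating an increase in the loss is an old idea \citep{GLL86,LF00,Nesterov15}. Our contribution is to show that a step which uses up the tolerance must gain either in loss or in curvature.

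Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:lower} presents the lower bounds and Section~\ref{sec:upper} the new line search. The remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:summary} lists open questions.

\section{Setting and Background}\label{sec:setting}

We first define the problem and the algorithm, and then collect three facts about the logistic loss.

\subsection{Logistic Regression}

A sample is a list of instances $x_1,\dots,x_m$ that span $\reals^n$. Labels are absorbed into the instances, so the loss of a predictor $w$ is
\[
L(w)=\sum_{i=1}^m \ell(x_i\cdot w),\qquad \ell(z)=\log(1+e^z).
\]
We call $x_i\cdot w$ the \emph{score} of $x_i$. A negative score means a correct classification. The \emph{excess loss} of $w$ is $(L(w)-\inf L)/m$, and the \emph{initial level set} is $\{w: L(w)\le L(0)\}$.

\subsection{Newton's Method with Backtracking}

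The Newton direction $d$ and the decrement $\lambda\ge0$ at $w$ are given by
\[
d=-\nabla^2L(w)^{-1}\nabla L(w),\qquad \lambda^2=d^\top\nabla^2L(w)\,d=-\nabla L(w)\cdot d .
\]
Newton's method starts at $w_0=0$ and sets $w_{t+1}=w_t+\eta_td_t$. \emph{Backtracking} with parameters $\alpha\in[0,\frac12]$ and $\beta\in(0,1)$ takes the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ such that
\begin{equation}\label{eq:armijo}
L(w+\eta d)\le L(w)-\alpha\eta\lambda^2 .
\end{equation}
Plain step-halving is the case $\alpha=0$, $\beta=\frac12$. Applying an invertible linear map to the instances leaves all step sizes and scores unchanged.

\subsection{Analytic Tools}

Define the linearization error
\[
E(z,\delta)=\ell(z+\delta)-\ell(z)-\ell'(z)\delta=\delta^2\int_0^1(1-s)\,\ell''(z+s\delta)\,ds .
\]
It is nonnegative, and $E(-z,-\delta)=E(z,\delta)$. For every step size,
\begin{equation}\label{eq:change}
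L(w+\eta d)-L(w)=-\eta\lambda^2+\sum_i E(x_i\cdot w,\ \eta\, x_i\cdot d).
\end{equation}
The next lemma follows from the inequality $|\ell'''|\le\ell''$, used as in \citet{Bach10}. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(i)] $\frac14e^{-|z|}\le\ell''(z)\le e^{-|z|}$.
\item[(ii)] If $|\delta|\le1$ or $z\delta\ge0$, then $E(z,\delta)\le\ell''(z)\delta^2$.
\item[(iii)] If $D\ge1$ and $|x_i\cdot w^*|\le D$ for all $i$, then $L(w)-L(w^*)\le D\lambda^2$ at every $w$.
\end{enumerate}
\end{lemma}

\section{Lower Bounds for Backtracking}\label{sec:lower}

Section~\ref{sec:exp} makes Newton's method run through a counter with exponentially many states. Section~\ref{sec:hard} uses the counter as the clock of a computation.

\subsection{Exponential Lower Bound on the Number of Iterations}\label{sec:exp}

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$. For every sufficiently large $n\equiv1\pmod 4$ there is a sample of $\poly(n)$ instances in the unit ball of $\reals^n$, at most $5n$ of them distinct, with rational entries of $\poly(n)$ bits, such that:
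\begin{enumerate}
\item[(i)] the initial level set lies in a ball of radius $\poly(n)$ about the origin;
\item[(ii)] for every $\alpha\in[0,\frac12]$ and every $t\le2^{n/4}$, the iterate $w_t$ of Newton's method with backtracking has excess loss at least $1/10$.
\end{enumerate}
\end{theorem}

We begin with an informal description. Picture a variable $y$ between a floor at $0$ and a ceiling at $2g$, each formed by one steep instance. A weak constant force pulls $y$ down. Midway between the walls the loss is almost linear, so the Newton direction is enormous in the coordinate $y$. The line search must then choose a tiny step, in which $y$ falls to the floor and the loss hardly changes.

Now let the gap $g$ be controlled by slower variables. When $g$ drops to $0$, the ceiling comes down to meet $y$. When $g$ opens again, the two walls have equal curvature, so the Newton step keeps $y$ midway between them. This lifts $y$ off the floor, and another iteration is wasted on bringing it down. Four variables falling one after another can open a gap twice, so each block of four doubles the number of wasted iterations.

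\paragraph{The counter.}
Let $k,r\ge2$ and $p=2rk$. The coordinates of $w$ are $b,y_1,\dots,y_p$. We regard instances and coordinates as linear forms, write $x(w)$ for $x\cdot w$, and write $x[v]$ for the coefficient of the coordinate $v$ in $x$. Split the $y_j$ into $k$ consecutive blocks of length $2r$, with $y_{i,s}=y_{2r(i-1)+s}$. The gaps of the blocks are
\[
g_1=b,\qquad g_{i+1}=y_{i,1}-y_{i,2}+y_{i,3}-\dots-y_{i,2r}.
\]

A \emph{state} is given by $s_1,\dots,s_k\in\{0,\dots,2r\}$ such that $s_{i+1}=0$ whenever $s_i$ is even. We identify it with the point $\wb$ at which $b=1$, the first $s_i$ variables of block $i$ equal $1$, and the others equal $0$. Thus $g_{i+1}(\wb)=s_i \bmod 2$. A variable $y_j$ of block $i$ is \emph{free}, \emph{resting} or \emph{clamped} according as $(y_j,g_i)$ equals $(1,1)$, $(0,1)$ or $(0,0)$ at $\wb$.

In the \emph{successor} of a state, the last free variable has fallen to $0$. That is, we take the last $i$ with $s_i>0$ and decrease $s_i$ by one. If this makes $s_i$ odd and $i<k$, we also \emph{raise} the next block by setting $s_{i+1}=2r$. Let $\wb_1$ be the state $(2r,0,\dots,0)$ and let $\wb_{t+1}$ be the successor of $\wb_t$. A raised block goes through $2r$ falls, of which $r$ raise the next block. So block $i$ is raised $r^{i-1}$ times, and the sequence ends at $\wb_{T+1}$, where
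\[
T=2(r+r^2+\dots+r^k).
\]

\begin{figure}[t]
\begin{framed}
\textbf{Input}: $\beta\in(0,1)$, integers $k,r\ge2$
\begin{enumerate}
\item Set $p=2rk$, \ $\theta=\beta^{p^2}$, \ $R=p^5$, \ $B=R^7$, \ $N=B^3$, \ $f_j=\theta^{(p+1)j}$, \ $h_j=\theta^jf_j$.
\item The \emph{core} consists of the \emph{outlier} $Bb+\sum_jf_jy_j$ and, for each $y_j$ in block $i$,
\begin{align*}
A_j&=-Ry_j+b\log f_j &&\text{(floor)},\\
C_j&=R(y_j-2g_i)+b\log f_j &&\text{(ceiling)},\\
S_j&=b-y_j+b\log h_j &&\text{(damper)}.
\end{align*}
\item For each coordinate $v\ne b$, let $\tilde v=v-v(\wb_1)\,b$ and add two \emph{guards},
\[
-Bb-\tilde v,\qquad -Bb+\xi_v\tilde v,\qquad\text{where }\ \xi_v=1+\sum_{x\in\text{core}}\frac{(x(\wb_1)+2)\,x[v]}{B-2}.
\]
\item Add $N$ copies of the \emph{anchor} $-\kappa b$. Here $\kappa=1+\sqrt{1-Z/N}$, and $Z$ is the sum of $x(\wb_1)(x(\wb_1)+2)$ over the core and the guards.
\end{enumerate}
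\textbf{Output}: these instances, each coefficient rounded with relative error at most $2^{-R}$
\end{framed}
\caption{A sample on which Newton's method with backtracking follows the counter.}
\label{fig:sample}
\end{figure}

\paragraph{The sample.}
Figure~\ref{fig:sample} gives the instances. The outlier lies far in the linear part of $\ell$ and supplies the forces $f_j$. The damper gives a free variable curvature $h_j$, so its Newton speed is $f_j/h_j=\theta^{-j}$. The guards aim the first step at $\wb_1$. The anchors carry nearly all of the loss, which can only be reduced substantially by increasing $b$.

From now on $\beta$ is fixed and $p$ is sufficiently large. The notation $\tO(\cdot)$ hides a factor of at most $p^{Cp}$, with $C$ depending only on $\beta$. In particular $T=\tO(1)$, and $\tO(\theta^c)=o(1)$ for each fixed $c>0$. The following three lemmas are proved in Section~\ref{sec:proofs}.

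\begin{lemma}\label{lem:first}
For the sample of Figure~\ref{fig:sample} we have $\xi_v=1+o(1)$ and $\kappa=2-o(1)$. The initial level set has radius $\poly(p)$, and $\|w_1-\wb_1\|\le\theta$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $\wb$ be a state whose last free variable is $y_J$, let $\wb'$ be its successor, and let $\|w-\wb\|\le\sqrt\theta$. Then backtracking at $w$ selects $\eta=\theta^J$. Up to additive errors $\tO(\theta)$, the step $\Delta=\eta d$ satisfies:
\begin{enumerate}
\item[(a)] $y_J(\Delta)=-h_Je^{-S_J(w)}$;
\item[(b)] $y_j(\Delta)=\big(1+\tanh(R\,(y_j-g_i)(w))\big)\,g_i(\Delta)$ if $y_j$ is clamped and lies in block $i$;
\item[(c)] $b(\Delta)=0$, and $y_j(\Delta)=0$ for every other $j$.
\end{enumerate}
Moreover, $\|w+\Delta-\wb'\|=\tO(\sqrt\theta)$.
\end{lemma}

By (b), an error may grow by a factor of about $R$ each time a variable is raised. Over exponentially many steps this would destroy the counter. The damper prevents it: by (a), a fall acts as $y\mapsto y-e^{y-1}$, which squares the error.

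\begin{lemma}\label{lem:track}
For $1\le t\le T+1$ we have $\|w_t-\wb_t\|=\tO(\theta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $r=2$ and $n=4k+1$, so that $T=2^{k+2}-4\ge2^{n/4}$. There are $5p+2\le5n$ distinct instances, and $m=N+5p+1$. The logarithm of each nonzero coefficient's absolute value is $O(p^4)$ in magnitude, so the rounded coefficients need $O(R)$ bits.

For $1\le t\le T+1$, Lemmas~\ref{lem:first} and~\ref{lem:track} show that the anchors have score $-2+o(1)$. Hence $L(w_t)/m\ge\ell(-2)-o(1)>0.12$. The same bound holds at $t=0$. At $3\wb_1$ the anchors have score $-6+o(1)$, the outlier has loss $O(B)$, and all other scores are negative. Hence $L(3\wb_1)/m\le\ell(-6)+o(1)<0.01$, which proves (ii).

Finally, divide all instances by a power of two of size $\poly(p)$, to bring them into the unit ball. This leaves the scores along the run unchanged and enlarges the level set by a polynomial factor.
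\end{proof}

The proof of Lemma~\ref{lem:step} shows that each rejected trial step increases $L$ by more than $1$. The theorem therefore persists if any tolerance in $[0,1]$ is added to the right side of \eqref{eq:armijo}.

\subsection{Hardness of Predicting the Iterates}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix $\alpha\in[0,\frac12]$ and a rational $\beta\in(0,1)$. Given a rational sample in the unit ball, a test instance $x$, and an integer $t$ in binary, it is PSPACE-hard to decide whether the iterate $w_t$ of Newton's method with backtracking has $x\cdot w_t>0$. This holds even under the promise that $|x\cdot w_t|\ge\frac14$ and that the initial level set has polynomial radius.
\end{theorem}

We add \emph{registers} $u_0,\dots,u_{2r}$ as new coordinates, indexed modulo $2r+1$. Call $s_k$ the \emph{phase} of a state. Each step of the counter either preserves the phase or decreases it by one modulo $2r+1$. In all, the phase runs through the cycle $0,2r,\dots,1,0$ exactly $r^{k-1}$ times. With the conventions $y_{k,0}=b$ and $y_{k,2r+1}=0$, the form
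\[
c_s=y_{k,s}-y_{k,s+1}\qquad(0\le s\le2r)
\]
equals $1$ at states of phase $s$ and $0$ at all other states.

A \emph{program} specifies, for each $s$, a set $I_s$ of at most two indices, disjoint from $\{s,s-1\}$, and a function $F_s:\{0,1\}^{I_s}\to\{0,1\}$. It also specifies Boolean initial values for the registers, with $u_0=0$. We extend the states $\wb_t$ to the registers by the following rule. When the phase passes from $s$ to $s-1$,
\begin{equation}\label{eq:program}
u_s\leftarrow F_s\big((u_a)_{a\in I_s}\big),\qquad u_{s-1}\leftarrow(1+2R)\,u_{s-1}.
\end{equation}
Otherwise the registers do not change. The second assignment spoils only the register that is about to be overwritten, so in phase $s$ all registers other than $u_s$ are Boolean.

For each $s$ and each $\pi\in\{0,1\}^{I_s}$, we add to the core in Figure~\ref{fig:sample} a \emph{hold pair} $o_s\pm\theta u_s$ and a \emph{write pair} $o_{s,\pi}\pm\theta(u_s-F_s(\pi)b)$, using each hold pair once. Here
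\begin{align*}
o_s&=-Rb-2Rc_s,\\
o_{s,\pi}&=-2Rb+c_{s-1}-R^3(b-c_s-c_{s-1})-R\sum_{a\in I_s}\big(\pi_ab+(1-2\pi_a)u_a\big).
\end{align*}
On Boolean values, the last sum is the Hamming distance from $\pi$. The guards and anchors are then defined as before. The idea is that when a pair $o\pm\theta\nu$ dominates the equation of a register, a step $\Delta$ multiplies $\nu$ by $1-o(\Delta)$.

\begin{lemma}\label{lem:registers}
Lemmas~\ref{lem:first} and~\ref{lem:track} hold for the extended sample and the extended states.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a deterministic polynomial-space machine that always halts, and an input. Encode its configurations by $q$ bits, so that halting configurations are fixed points and one bit records acceptance. The transition map has a circuit of polynomial size and fan-in two.

Use one register for each gate and one for each configuration bit. The program evaluates the gates in topological order and then copies the output gates to the configuration bits. Give these $r$ instructions the odd indices $2r-1,2r-3,\dots,1$. For even $s$, let $I_s=\emptyset$ and $F_s=0$. Then each $I_s$ is disjoint from $\{s,s-1\}$. Load the initial configuration and take $k>q$, large enough for the lemmas to apply.

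The program runs $r^{k-1}\ge2^q$ times, so in $\wb_{T+1}$ the acceptance register $u_a$ holds the answer. By Lemma~\ref{lem:registers}, the test instance $u_a-b/2$ has score $\pm\frac12+o(1)$ at $w_{T+1}$, with the positive sign exactly when the machine accepts. Rescale the sample and the test instance as before. All coefficients, and the binary expansion of $T+1$, are computable in polynomial time.
\end{proof}

\section{Upper Bound for a Relaxed Line Search}\label{sec:upper}

In the lower bound, backtracking stops where the floor has exponentially small curvature, and a later step can undo so weak a contact. We now choose the step so that it presses against the obstacle by a definite amount.

\begin{theorem}\label{thm:upper}
For every sample of size $m$, every $D\ge1$, and every $w^*$ with $\max_i|x_i\cdot w^*|\le D$, the iterates of Algorithm~\ref{alg} satisfy
\[
\frac{L(w_t)-L(w^*)}{m}\le\exp\Big(-\frac{t}{4100\,mD}\Big).
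\]
\end{theorem}

\begin{algorithm}[h]
\caption{Newton's method with a relaxed line search}\label{alg}
\begin{algorithmic}
\STATE set $w_0=0$
\FOR{$t=0,1,2,\dots$}
\STATE compute the Newton direction $d_t$ and the decrement $\lambda_t$; stop if $\lambda_t=0$
\STATE set $\tau_t=\min_{s\le t}\lambda_s^2/(4096\,m)$ and $\psi_t(\eta)=L(w_t+\eta d_t)-L(w_t)+\eta\lambda_t^2/4$
\STATE if $\psi_t(1)\le\tau_t$, set $\eta_t=1$; otherwise find $\eta_t\in(0,1)$ with $\tau_t/2\le\psi_t(\eta_t)\le\tau_t$
\STATE set $w_{t+1}=w_t+\eta_td_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The theorem needs neither a bounded level set nor a minimizer, and the algorithm does not know $D$. Like backtracking, the algorithm is invariant under linear maps of the instances. Near a minimizer it takes full steps, so local quadratic convergence is retained.

The search is inexpensive. The function $\psi_t$ is convex, vanishes at $0$, and has Lipschitz constant at most $\frac54\sum_i|x_i\cdot d_t|$. So bisection finds $\eta_t$ with $O(\log(2+\sum_i|x_i\cdot d_t|/\tau_t))$ evaluations. Each takes $O(m)$ operations once the scores of $w_t$ and $d_t$ are known.

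The loss may increase from one iteration to the next. We measure progress instead by a potential that also charges for each instance lying in a flat part of $\ell$:
\[
\Psi_\tau(w)=L(w)+4\sum_{i=1}^m\max\{0,\ \tau-e^{-|x_i\cdot w|}\}.
\]

\begin{lemma}\label{lem:potential}
Every iteration of Algorithm~\ref{alg} satisfies $\Psi_{\tau_t}(w_{t+1})\le\Psi_{\tau_t}(w_t)-\tau_t$.
\end{lemma}

\begin{proof}[Proof (sketch)]
If $\eta\lambda^2$ is large compared with $\tau$, the loss drops by enough. Otherwise the linearization error is at least $\tau/2$, far more than the Hessian predicts. Some instances must then have moved from flat parts of $\ell$ to curved parts, which lowers the penalty. In both cases the Newton equation keeps the already curved instances from moving much. The complete proof is in Section~\ref{sec:potential}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $P_t=\Psi_{\tau_t}(w_t)-L(w^*)$. The potential is nondecreasing in $\tau$, and $\tau_{t+1}\le\tau_t$. So Lemma~\ref{lem:potential} gives $P_{t+1}\le P_t-\tau_t$. Let $s\le t$ attain the minimum that defines $\tau_t$, so that $\tau_s=\tau_t$. By Lemma~\ref{lem:tools}(iii),
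\[
P_t\le P_s\le D\lambda_s^2+4m\tau_s\le4100\,mD\,\tau_t .
\]
Hence $P_{t+1}\le(1-\frac1{4100mD})P_t$. Finally, $L(w_t)-L(w^*)\le P_t$ and $P_0\le L(0)\le m$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:first}}

We give an argument that also covers the extended sample. The core has $O(p)$ instances. Apart from the outlier, their coefficients and their scores at $\wb_1$ are $O(R^3)$. The outlier has score $O(B)$ and coefficient at most $\theta$ on each $v\ne b$. Therefore $|\xi_v-1|=O(pR^6/B+\theta)=o(1)$. All core and guard scores at $\wb_1$ have absolute value between $2$ and $O(B)$. Hence $0\le Z=O(pB^2)=o(N)$, and $\kappa=2-o(1)$.

\paragraph{Step 1: The first iterate.}
Since $\ell'(0)=\frac12$ and $\ell''(0)=\frac14$, the direction at the origin solves $\sum_x(x(d)+2)\,x=0$. Before rounding, consider the form $V=\sum_x(x(\wb_1)+2)\,x$. Both guards of $v$ have score $-B$ at $\wb_1$, so the definition of $\xi_v$ gives $V[v]=0$ for every $v\ne b$. Consequently
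\[
V[b]=V(\wb_1)=Z+N\kappa(\kappa-2)=0 .
\]
Thus $V=0$, and $\wb_1$ solves the equation.

The scores of the anchor and the guards determine every coordinate of $w$ by a linear formula with coefficients $O(B)$. So the least eigenvalue of $\sum_xxx^\top$ is at least $1/\poly(p)$. It follows that the solution is unique and that rounding moves it by at most $\poly(p)2^{-R}\le\theta$. Since $\ell''\le\ell''(0)$, we have $L(d)\le L(0)-\lambda^2/2$, and the full step is accepted.

\paragraph{Step 2: The level set.}
On the initial level set every score is at most $m$. The anchor gives $b\ge-m$, and the guards give $|v|\le2m+3B|b|$ for every $v\ne b$. If $b\ge0$, the outlier gives
\[
Bb\le m+\sum_jf_j|y_j|\le m+\theta(2m+3Bb),
\]
so $b\le m$. All coordinates are therefore $O(Bm)$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Set $\eta=\theta^J$ and $\Delta=\eta d$. We first compute $\Delta$, and then check that backtracking selects this $\eta$. The Newton equation for the coordinate $v$ reads
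\begin{equation}\label{eq:row}
\sum_x x[v]\,\big(\ell''(x(w))\,x(\Delta)+\eta\,\ell'(x(w))\big)=0 .
\end{equation}
We write $\err$ for any quantity of size $\tO(\theta(1+\|\Delta\|))$. Rounding changes each coefficient, and each value of $\ell'$ and $\ell''$, by a factor $1+\tO(2^{-R})$. This is absorbed by the error terms below.

\paragraph{Step 1: The scores.}
The scores at $w$ are within $o(1)$ of those at $\wb$, which are as follows.
\begin{center}
\begin{tabular}{l|ccc}
$y_j$ & $A_j$ & $C_j$ & $S_j$\\ \hline
free & $\le-R$ & $\le-R$ & $\log h_j$\\
resting & $\log f_j$ & $\le-R$ & $1+\log h_j$\\
clamped & $\log f_j$ & $\log f_j$ & $1+\log h_j$
\end{tabular}
\end{center}
For these instances, both $\ell'$ and $\ell''$ equal $(1+O(\theta))e^{x(w)}$.

Call an instance \emph{silent} if $|x(w)|\ge R/2$. The guards and the outlier are silent. A silent instance has $\ell''\le e^{-R/2}$. It also has $\ell'\le e^{-R/2}$, except for the outlier, which has $1-\ell'\le e^{-R/2}$. Since $\log(1/h_p)=O(p^4)=o(R)$, the parameters satisfy
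\begin{equation}\label{eq:scales}
e^{-R/2}\le\theta h_j,\qquad h_j\le\theta f_j,\qquad f_{j'}\le\theta h_j\quad\text{for } j'>j .
\end{equation}

\paragraph{Step 2: The direction.}
In equation \eqref{eq:row} for $b$, the anchors multiply $b(\Delta)$ by $\Omega(N)$. All other instances have $\ell''\le\theta$, and the terms containing $\eta$ sum to $\tO(\theta)$. Hence $b(\Delta)=\err$.

Now take $y_j$ in block $i$. Besides $A_j$, $C_j$ and $S_j$, its equation involves only silent instances and the ceilings of block $i+1$. By \eqref{eq:scales}, these contribute $\eta f_j+h_j\err$, where $\eta f_j$ comes from the outlier. Let
\[
\sigma_j=R^2e^{A_j(w)}+R^2e^{C_j(w)}+e^{S_j(w)}\ \ge\ h_j/2 .
\]
Using $b(\Delta)=\err$ and $\eta\le\theta$, the equation becomes
\[
R^2e^{A_j(w)}\,y_j(\Delta)+R^2e^{C_j(w)}\,(y_j-2g_i)(\Delta)+e^{S_j(w)}\,y_j(\Delta)+\eta f_j=\sigma_j\err .
\]
We consider the three rows of the table in turn.
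\begin{itemize}
\item If $y_j$ is free, the first two terms are $\sigma_j\err$. Since $\eta f_j=\theta^{J-j}h_j$, we get $y_j(\Delta)=-\theta^{J-j}h_je^{-S_j(w)}+\err$. This is (a) for $j=J$ and (c) for $j<J$.
\item If $y_j$ is resting, the last three terms are $\sigma_j\err$, so $y_j(\Delta)=\err$.
\item If $y_j$ is clamped, the last two terms are $\sigma_j\err$, so
\[
y_j(\Delta)=\frac{2e^{C_j(w)}}{e^{A_j(w)}+e^{C_j(w)}}\,g_i(\Delta)+\err .
\]
Since $C_j-A_j=2R(y_j-g_i)$, this is (b).
\end{itemize}

So far (a)--(c) hold with errors $\err$. Let $M_i$ be the largest $|y_j(\Delta)|$ in block $i$, and let $M_0=0$. Then $M_i\le2+4rM_{i-1}+|\err|$. Hence $\|\Delta\|\le\tO(1)+\tO(\theta)\|\Delta\|$, which gives $\|\Delta\|=\tO(1)$ and $\err=\tO(\theta)$.

The right side of (a) is $-1+\tO(\sqrt\theta)$, and the factor in (b) is $1+\tO(\sqrt\theta)$. We can therefore describe $\Delta$ up to an error of $\tO(\sqrt\theta)$. Suppose $y_J$ lies in block $i$. Blocks $1,\dots,i$ have no clamped variables, so only $y_J$ moves in them, by $-1$. If $s_i$ is odd, block $i+1$ is resting and stays in place. If $s_i$ is even, block $i+1$ is clamped and $g_{i+1}(\Delta)=1$, so all its variables rise by $1$. In both cases $g_{i+2}(\Delta)=0$, and the later blocks stay in place. Thus $\|w+\Delta-\wb'\|=\tO(\sqrt\theta)$.

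\paragraph{Step 3: The step $\eta$ is accepted.}
The anchors give $|\partial_bL|=\Omega(N)$ and $\partial_b^2L=O(N)$. So $\lambda^2\ge(\partial_bL)^2/\partial_b^2L\ge1$, and $\eta\lambda^2\ge\theta^p$.

Each instance other than the anchors has a score of fixed sign at all states, of absolute value at least $\log(1/f_1)$. Hence it has $\ell''\le2f_1=2\theta^{p+1}$ on the whole segment from $w$ to $w+\Delta$. The linearization errors of these instances sum to $\tO(\theta^{p+1})\le\eta\lambda^2/4$. The scores of the anchors move by $o(1)$, so by Lemma~\ref{lem:tools}(ii) their errors sum to at most $\eta^2\lambda^2\le\eta\lambda^2/4$. By \eqref{eq:change}, condition \eqref{eq:armijo} holds for every $\alpha\le\frac12$.

\paragraph{Step 4: Larger trial steps are rejected.}
We have $\partial_bL=\tO(1)$ and $b(\Delta)=\tO(\theta)$, while all other partial derivatives are $\tO(\theta)$. So $\eta\lambda^2=-\nabla L(w)\cdot\Delta=\tO(\theta)$.

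At $w+\Delta/\beta$ we have $y_J=1-1/\beta+o(1)$, so the floor $A_J$ has score $(1/\beta-1-o(1))R$. It was silent at $w$, and therefore its linearization error is $\Omega(R)$. All other errors are nonnegative, so \eqref{eq:change} gives $L(w+\Delta/\beta)>L(w)+1$. By convexity the same holds for all larger steps. Since $\eta$ is a power of $\beta$, backtracking selects it. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

The case $t=1$ is Lemma~\ref{lem:first}. Suppose that $t\le T$ and that $w_1,\dots,w_t$ are within $\sqrt\theta$ of their states. We show that $w_1,\dots,w_{t+1}$ are within $\tO(\theta)$ of their states, with a hidden constant independent of $t$. Since $\tO(\theta)\le\sqrt\theta$, the lemma follows by induction.

Lemma~\ref{lem:step} applies to each of these $t$ steps. Summing (c) gives $|b-1|=\tO(\theta)$ throughout, because $T=\tO(1)$. We can then choose a single $\zeta=\tO(\theta)$, with $\zeta\ge\theta$ and $\zeta\ge|b-1|$ throughout, such that the following hold for $y_j$ in block $i$.
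\begin{itemize}
\item Just after $y_j$ falls, $|y_j|\le\zeta$. Indeed, by (a) its new value is $y_j-e^{y_j-1}+\tO(\theta)$, and $y_j-e^{y_j-1}=O((y_j-1)^2)=O(\theta)$.
\item In any other step that starts with $y_j$ free or resting, $y_j$ moves by at most $\zeta$.
\item In a step during which $y_j$ stays clamped, $y_j-g_i$ moves by at most $\zeta$. Indeed, by (b) it moves by $\tanh(R(y_j-g_i))\,g_i(\Delta)+\tO(\theta)$, and both factors are $\tO(\sqrt\theta)$.
\item In a step that raises $y_j$, the same formula shows that $|y_j-g_i|$ grows to at most $(1+2R)|y_j-g_i|+\zeta$.
\end{itemize}

Let $G_i$ be the largest error in $g_i$ up to time $t+1$. After a fall, or at the start, the error in $y_j$ is at most $\zeta$. Before its next fall, the variable is resting, clamped and free, in this order, each for at most one stretch. The error in $y_j$ and the error in $y_j-g_i$ differ by at most $G_i$. Hence the error in $y_j$ never exceeds
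\[
(1+2R)\big((T+1)\zeta+G_i\big)+G_i\ \le\ 4R\,(T\zeta+G_i).
\]
It follows that $G_{i+1}\le8rR(T\zeta+G_i)$. Since $G_1\le\zeta$, every coordinate has error at most $(16rR)^kT\zeta=\tO(\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:registers}}

Lemma~\ref{lem:first} was already proved for the extended sample. Let $w$ be within $\sqrt\theta$ of an extended state of phase $s$ that has a successor, and define $\eta$, $\Delta$ and $\err$ as before.

\paragraph{Step 1: Each register is governed by one pair.}
Up to $o(1)$, the scores of the new instances are as follows.
\begin{itemize}
\item The hold pair of $u_a$ has score $-R$ if $a\ne s$, and $-3R$ if $a=s$.
\item The write pair of $u_s$ whose pattern $\pi$ matches the registers has score $-2R$. Its other write pairs have score at most $-3R$.
\item The write pairs of $u_{s+1}$ have score at most $-2R+1$. They do not involve $u_s$, because $s\notin I_{s+1}$.
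\item All remaining write pairs have score $-R^3+O(R^2)$.
\end{itemize}
The guards have score $-B+O(R)$. So among the instances involving a given register, one pair exceeds all others in score by at least $R-2$. For $u_s$ it is the matching write pair, and for every other register it is the hold pair.

Write this pair as $o\pm\theta\nu$. The register has coefficient $1$ in $\nu$ and $0$ in $o$. Divide its equation \eqref{eq:row} by $2\theta^2e^{o(w)}\cosh(\theta\nu(w))$. The other instances, the rounding, and the replacement of $\ell'$ and $\ell''$ by exponentials contribute only $\err$, because $2^{-R}\le\theta^3$. We obtain
\begin{equation}\label{eq:register}
\nu(\Delta)=-\frac{\tanh(\theta\nu(w))}{\theta}\,\big(o(\Delta)+\eta\big)+\err=-\nu(w)\,o(\Delta)+\err ,
\end{equation}
where we used $|\nu(w)|\le3R$.

\paragraph{Step 2: The counter is undisturbed.}
All new instances are silent, so (a)--(c) hold with errors $\err$. In \eqref{eq:register}, the form $o$ of a hold pair involves only the counter. That of the write pair involves also the registers in $I_s$, which are governed by hold pairs. Bounding the coordinates of $\Delta$ in this order gives $\|\Delta\|=\tO(1)$ and $\err=\tO(\theta)$, as before. Thus
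\begin{equation}\label{eq:multiply}
\nu(w+\Delta)=\nu(w)\,\big(1-o(\Delta)\big)+\tO(\theta).
\end{equation}

Suppose that the counter coordinates of $w$ and $w+\Delta$ are within $\delta\ge\theta$ of their states. Up to an error of $\tO(\delta)$, we can evaluate $o(\Delta)$. For the hold pair of $u_a$ with $a\ne s$, it is $-2R$ if the step enters phase $a$, and $0$ otherwise. In particular, the registers in $I_s$ move by only $\tO(\delta)$. Since $b-c_s-c_{s-1}$ vanishes at both states, $o(\Delta)$ for the write pair is $1$ if the phase changes, and $0$ otherwise.

With these values, \eqref{eq:multiply} is the rule \eqref{eq:program}. Taking $\delta=\tO(\sqrt\theta)$ shows that $w+\Delta$ is within $\tO(\sqrt\theta)$ of the next extended state. So the new instances are silent at both ends of the step, and Steps 3 and 4 in the proof of Lemma~\ref{lem:step} apply unchanged.

\paragraph{Step 3: Errors do not accumulate.}
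Run the induction of Lemma~\ref{lem:track}. It first gives accuracy $\tO(\theta)$ for the counter up to time $t+1$, so we may now take $\delta=\tO(\theta)$. By \eqref{eq:multiply}, a register that has just been written has error $\tO(\theta)$, whatever its previous error was. Before its next write, this error is multiplied by $1+2R$ at most once, and it gains $\tO(\theta)$ in each of at most $T$ steps. It therefore stays $\tO(\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}\label{sec:potential}

We drop the index $t$. At the origin, $\lambda_0^2$ is the squared length of the projection of the all-ones vector of $\reals^m$ onto the space of score vectors. So $\lambda_0^2\le m$, and
\[
\tau\le\frac1{4096},\qquad \sqrt{m\tau}\le\frac{\lambda}{64}.
\]
Let $\gamma=\eta\lambda^2$, and for each instance let
\begin{gather*}
z_i=x_i\cdot w,\qquad \delta_i=\eta\,x_i\cdot d,\qquad E_i=E(z_i,\delta_i),\\
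a_i=\min\{\tau,e^{-|z_i|}\},\qquad a_i'=\min\{\tau,e^{-|z_i+\delta_i|}\}.
\end{gather*}
Then $\Psi_\tau(w)=L(w)+4\sum_i(\tau-a_i)$ and $\sum_i\ell''(z_i)\delta_i^2=\eta^2\lambda^2$. Let $I$ be the set of $i$ with $E_i>\ell''(z_i)\delta_i^2$. By Lemma~\ref{lem:tools}(ii), each $i\in I$ has $|\delta_i|>1$ and $z_i\delta_i<0$.

\paragraph{Step 1: Little curvature is lost.}
For every $i$ we have $a_i'\ge a_ie^{-|\delta_i|}$, so $a_i'-a_i\ge-a_i|\delta_i|$. For $i\in I$ we have the stronger bound $a_i'-a_i\ge a_i'-a_i|\delta_i|$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tools}(i),
\[
\sum_ia_i|\delta_i|\le\sqrt{m\tau}\,\Big(4\sum_i\ell''(z_i)\delta_i^2\Big)^{1/2}\le\frac{\lambda}{64}\cdot2\eta\lambda=\frac{\gamma}{32}.
\]
The line search guarantees $L(w+\eta d)-L(w)\le\tau-\gamma/4$. Therefore
\begin{equation}\label{eq:drop}
\Psi_\tau(w+\eta d)-\Psi_\tau(w)\le\tau-\frac\gamma8-4\sum_{i\in I}a_i' .
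\end{equation}
This proves the lemma when $\gamma\ge16\tau$.

\paragraph{Step 2: A short step gains curvature.}
Suppose that $\gamma<16\tau$. Then $\eta=\gamma/\lambda^2<1/256$, so the step is not a full one and $\tau/2\le\psi(\eta)\le\tau$. By \eqref{eq:change}, $\sum_iE_i=\psi(\eta)+3\gamma/4$. Hence every $E_i$ is at most $13\tau$, and
\[
\sum_{i\in I}E_i\ \ge\ \frac\tau2+\frac{3\gamma}4-\eta\gamma\ \ge\ \frac\tau2 .
\]

We claim that $a_i'\ge\min\{\tau,E_i\}$ for $i\in I$. By symmetry we may assume $z_i<0<\delta_i$. Put $z'=z_i+\delta_i$. If $z'\le0$, then $E_i\le\ell(z')\le e^{-|z'|}$, which gives the claim. If $0<z'\le1$, then $a_i'=\tau$. The case $z'>1$ cannot occur, since it would give
\[
E_i\ge\int_0^1\ell''(s)(1-s)\,ds\ge\frac1{8e}>13\tau .
\]
Thus $\sum_{i\in I}a_i'\ge\min\{\tau,\sum_{i\in I}E_i\}\ge\tau/2$, and the right side of \eqref{eq:drop} is at most $-\tau$. \qed

\section{Summary and Open Questions}\label{sec:summary}

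Newton's method with backtracking is not a polynomial-time algorithm for logistic regression, even on samples that gradient descent fits in polynomial time. This confirms, in the worst case, the doubt about second-order methods raised by \citet{HKL14}. Changing only the step size restores a polynomial bound with linear convergence.

Our hard samples are far from typical. Their size is a polynomial of high degree, they contain exponentially small coefficients, and they are tuned to the factor $\beta$. The lower bound concerns searches over a geometric grid, and we make no claim about searches that enforce a curvature condition. Does backtracking have polynomial smoothed complexity when the instances are randomly perturbed?

The upper bound exceeds that of trust regions by a factor of $m$. Can some choice of step sizes remove this factor, or replace it by a polynomial in the dimension?

\appendix
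\section{Proof of Lemma~\ref{lem:tools}}\label{app}

Part (i) follows from $\ell''(z)=e^{-|z|}/(1+e^{-|z|})^2$. This formula also shows that $\ell''$ decreases with $|z|$. Since $|\ell'''|\le\ell''$, the ratio $\ell''(z+\delta)/\ell''(z)$ lies between $e^{-|\delta|}$ and $e^{|\delta|}$.

For (ii), if $|\delta|\le1$ we use $\int_0^1(1-s)e^s\,ds=e-2<1$. If $z\delta\ge0$, then $\ell''\le\ell''(z)$ on the whole segment.

For (iii), let $z=x_i\cdot w$ and $z+\delta=x_i\cdot w^*$. If $|z|\ge D$, then $\ell''\ge\ell''(z)$ on the segment, so $E(z,\delta)\ge\ell''(z)\delta^2/2$. Otherwise $|\delta|\le2D$, and
\[
E(z,\delta)\ge\ell''(z)\big(e^{-|\delta|}+|\delta|-1\big)\ge\frac{\ell''(z)\delta^2}{2+|\delta|},
\]
where we used $(2+a)e^{-a}\ge2-a$ for $a\ge0$. In both cases $E(z,\delta)\ge\ell''(z)\delta^2/(4D)$. Let $\rho^2=(w^*-w)^\top\nabla^2L(w)(w^*-w)$ with $\rho\ge0$. Summing over the instances and applying the Cauchy--Schwarz inequality gives
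\[
L(w^*)-L(w)\ \ge\ -\lambda\rho+\frac{\rho^2}{4D}\ \ge\ -D\lambda^2 .
\]
This proves (iii). \qed

\end{document}
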